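# NEAR-OPTIMALITY OF FINITELY TRANSIENT POLICIES FOR PARTIALLY OBSERVABLE MARKOV DECISION PROCESSES WITH REPLACEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stationary policy for a partially observable Markov decision process is finitely transient if it is constant on the cells of a finite polyhedral partition and the Bayes update maps each cell into a single cell. We ask whether such policies come arbitrarily close to the optimal discounted cost. The models are finite and have a replacement action, and their other actions share a transition matrix $P$. We determine all $P$ for which the answer is yes in every such model, whatever its signals and costs, both for the sup norm and for the loss averaged over initial beliefs.

For an invertible $P$ with at least two states, the sup-norm property never holds. The averaged property holds if and only if no state has two successors in its own communicating class. Thus it holds for machines that can only deteriorate, and an arbitrarily small probability of recovery can destroy it. The proofs use hyperfiniteness of solvable group actions and the spectral gap of Hecke operators.

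## 1. Introduction

Finitely transient policies were introduced by Sondik [15], who extended the finite-horizon theory of Smallwood and Sondik [14]. Their costs are piecewise linear and can be found from finitely many linear equations. Sawaki and Ichikawa [13] redefined them by requiring that cells be mapped into cells, and proposed them as approximations to an optimal policy. They also proved that $\varepsilon$-optimal simple policies always exist. Their paper does not decide whether one policy can be both $\varepsilon$-optimal and finitely transient.

Later approximation theory concerns a different class. Hansen [8] constructs $\varepsilon$-optimal finite-state controllers. Kara and Yüksel [9] prove near-optimality of finite-window policies under filter stability, and Kutay, Eryilmaz and Shroff [10] bound the loss due to a given memory size. The memory of such a controller need not be a function of the true belief, so these results do not produce a finitely transient policy. Generic eventual periodicity is known for certain systems without signals; see Nogueira, Pires and Rosales [11] and Chazelle [4]. With several signals, however, the preimages of a cell boundary form a branching tree, and the partition must accommodate every branch.

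We study the question for machine maintenance models, the application considered in [13]. One action replaces the machine. The others operate it, with transition matrix $P$ and arbitrary information structures. The answers depend on the products $P\Delta_1\cdots P\Delta_L$, where the $\Delta_k$ are nonnegative diagonal matrices.

Finitely transient policies are nearly optimal in the sup norm, in every such model, exactly when all long products have rank at most one (Theorem 4). They are nearly optimal in the mean, in every such model and for every distribution of the initial belief, exactly when the products of some length have a common block triangular form with diagonal blocks of rank at most one (Theorem 3). At a single initial belief they are nearly optimal for every $P$ (Theorem 1). For deteriorating machines satisfying positivity assumptions, the result in the mean also holds under Sondik's stricter definition (Theorem 2).

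Two published theorems carry much of the weight: hyperfiniteness of amenable group actions, due to Ornstein and Weiss and to Connes, Feldman and Weiss [7], and the decay of Hecke operators [5], [6]. The contrast between solvable groups and dense groups of Möbius maps goes back to Carrière and Ghys [3]. The expansion of measurable sets by Möbius maps is due to Bourgain and Yehudayoff [1] and was extended by Boutonnet, Ioana and Salehi Golsefidy [2]. The lemma in our Appendix is a statement of that kind. The contribution here is the connection of these facts with finite transience, and the resulting classifications.

## 2. Statement of the Problem

The core process has states $1,\ldots,N$, where $N\ge2$. There are finitely many actions and signals, and the discount factor satisfies $0<\beta<1$. Action $a$ has a stochastic matrix $P^a$, a cost vector $q^a$ and an information structure. The last consists of nonnegative diagonal matrices $\Gamma^a_\theta$ whose sum over the signals $\theta$ is the identity.

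Let $\Pi$ be the closed simplex of probability row vectors, called beliefs, with vertices $e_1,\ldots,e_N$. For a nonzero nonnegative vector $x$ write $[x]=x/(x\underline1)$. Put

$$Q^a_\theta=P^a\Gamma^a_\theta,\qquad \{\theta|\pi,a\}=\pi Q^a_\theta\underline1,\qquad T(\pi|\theta,a)=[\pi Q^a_\theta],$$

$$(U_af)(\pi)=\pi q^a+\beta\sum_\theta\{\theta|\pi,a\}\,f(T(\pi|\theta,a)).$$

Signals of probability zero are omitted. The optimal cost $C^*$ is continuous and satisfies $C^*=\min_aU_aC^*$.

For a stationary policy $\delta$ with cost $C(\cdot|\delta)$, define the *loss* $\ell_\delta=C(\cdot|\delta)-C^*$. With $d(\pi,a)=(U_aC^*)(\pi)-C^*(\pi)\ge0$, we have

$$\ell_\delta(\pi)=d(\pi,\delta(\pi))+\beta\sum_\theta\{\theta|\pi,\delta(\pi)\}\,\ell_\delta\big(T(\pi|\theta,\delta(\pi))\big).\tag{1}$$

**Definition 1.** A *maintenance model* is a model with an action $r$, called *replacement*, such that all rows of $P^r$ are equal. The other actions are *operating* actions. The model is *on $P$* if $P^a=P$ for every operating action $a$.

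**Definition 2.** A *convex polyhedral set* is the solution set in $\Pi$ of finitely many linear inequalities, strict or weak. A *polyhedral set* is a finite union of these. A finite partition $\{V_j\}$ of $\Pi$ into convex polyhedral cells is *simple*, and so is a stationary policy that is constant on its cells.

For every $\varepsilon>0$ there is a simple policy that is *$\varepsilon$-optimal*, meaning that $\sup\ell_\delta\le\varepsilon$ ([13], Section 5).

**Definition 3.** A family of nonnegative $N\times N$ matrices is *forgetful* if, for some $L$, all products of $L$ members have rank at most one. It is *blockwise forgetful* if, for some $L$ and some ordered partition of the states into blocks, all these products are block upper triangular with diagonal blocks of rank at most one. A stochastic matrix $P$ has either property if the family $\{P\Delta:\Delta\text{ nonnegative diagonal}\}$ has it.

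Every family of upper triangular matrices is blockwise forgetful. This covers machines that can only deteriorate.

A *word matrix* of $P$ is a product $P\Delta_1\cdots P\Delta_m$, $m\geq1$, in which the diagonal matrices $\Delta_k$ have positive diagonal entries. We call $j$ a successor of state $i$ if $P_{ij}>0$.

**Lemma 1.**

(i) If $P$ is not forgetful, some word matrix has an invertible principal $2\times2$ submatrix $R$.

(ii) If $P$ is not blockwise forgetful, $R$ can be taken to have positive entries.

(iii) An invertible $P$ is blockwise forgetful if and only if no state has two successors in its own communicating class.

**Proof:** Let $M^{(2)}$ be the matrix of $2\times2$ minors of $M$. The map $M\mapsto M^{(2)}$ is multiplicative, and the trace of $M^{(2)}$ is the sum of the principal $2\times2$ minors. We use Levitzki's theorem [12]: in a semigroup of nilpotent $n\times n$ matrices, every product of $n$ elements is zero.

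(i) A nonzero minor stays nonzero under small changes of the $\Delta_k$. Hence there are word matrices of every length with $M^{(2)}\ne0$. By Levitzki's theorem, some $M^{(2)}$ is not nilpotent. One of its powers has nonzero trace, and the corresponding power of $M$ gives $R$.

(ii) Take as blocks the cyclic subclasses of the communicating classes, a state on no cycle forming its own block. Order them so that no transition leads to an earlier class. Let $p$ be a common multiple of the periods. Products of length divisible by $p$ are then block upper triangular.

By hypothesis, for some block $C$, the diagonal block $M_C$ has rank at least two for arbitrarily long word matrices $M$ of length divisible by $p$. The matrices $M_C$ for these lengths form a semigroup of primitive matrices. As in (i), some $M_C^{(2)}$ is not nilpotent. Pass to a power for which $M_C$ is positive, and then to a further power for which $M_C^{(2)}$ has nonzero trace.

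(iii) The stated condition says that the blocks in (ii) are single states, so it is sufficient. Conversely, if $P$ is invertible and blockwise forgetful, then $P^L$ is triangular in some order of the states, and so are its powers. A cyclic subclass with two or more states would give one of these powers a positive principal $2\times2$ submatrix, which is impossible. ∎

## 3. Finitely Transient Policies

**Definition 4.** A policy $\delta$ is *finitely transient* if there is a simple partition $\{V_j\}$, with $\delta=a_j$ on $V_j$, such that for all $j$ and $\theta$ there is an index $\nu(j,\theta)$ with

$$T(V_j|\theta,a_j)\subset V_{\nu(j,\theta)}.\tag{2}$$

**Remark 1.** Inclusion (2) is the defining property in [13], here with boundary points also assigned to cells. It gives $C(\pi|\delta)=\pi\alpha_j$ on $V_j$, where

$$\alpha_j=q^{a_j}+\beta\sum_\theta Q^{a_j}_\theta\alpha_{\nu(j,\theta)}.$$

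Sondik derives such inclusions from the condition $D^k=\emptyset$, where $D^k$ is the set of beliefs that can reach a discontinuity of $\delta$ in exactly $k$ steps. Inclusion (2) does not imply this condition, as identity transitions with a single signal show.

Let $\delta$ be simple with respect to $\{V_j\}_{j\geq1}$. The *itinerary* of $\pi$ assigns to each finite word $w$ of signals the index of the cell reached from $\pi$ after $w$ under $\delta$. It assigns $0$ if $w$ has probability zero.

**Lemma 2.** A simple policy with finitely many itineraries is finitely transient. In particular, this holds if the number of beliefs reachable from $\pi$ is bounded independently of $\pi$.

**Proof:** Partition $\Pi$ according to itinerary. If $\pi$ has itinerary $\iota$, its update after $\theta$ has itinerary $w\mapsto\iota(\theta w)$. This proves (2).

It remains to show that the new cells are convex polyhedral. Choose $L$ such that distinct itineraries differ on a word of length at most $L$. Fix $\iota$, and consider the words $w$ of length at most $L$ on whose proper prefixes $\iota$ is nonzero. The itinerary determines the actions along $w$, and hence the product $Q_w$ of the corresponding matrices. The cell of $\iota$ is given by the conditions

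$$\pi Q_w\underline1=0\quad\text{if }\iota(w)=0,\qquad \pi Q_w\underline1>0\ \text{ and }\ [\pi Q_w]\in V_{\iota(w)}\quad\text{otherwise}.$$

After denominators are cleared, these are finitely many linear inequalities.

If at most $k$ beliefs are reachable from each $\pi$, every itinerary is the output of an automaton with at most $k+1$ states. There are finitely many such automata. ∎

Next fix states $i\ne j$. Identify $y\in\mathbb R$ with the belief on the open edge between $e_i$ and $e_j$ for which $\pi_i/\pi_j=e^y$. The cells in Definition 4 meet this edge in intervals. Their finite endpoints are called *cuts*, and they form a finite set $B$.

**Lemma 3.** Let $\delta$ be finitely transient, let $y\notin B$, and let the word $w$ have positive probability from $y$ under $\delta$. Suppose that $w$, together with the actions taken along it from $y$, carries each point $y'$ of the edge to a point $f(y')$ of the edge, where $f$ is continuous and strictly monotone. Then $f$ maps the component of $\mathbb R\setminus B$ containing $y$ into $\mathbb R\setminus B$.

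**Proof:** The component lies in one cell. By (2), all its points receive the same actions and pass through the same cells along $w$. Its image is therefore an open interval inside one cell, and such an interval contains no cut. ∎

**Example.** A machine is good (state 1) or bad (state 2). There is one operating action, with cost $\pi_2$ and

$$P=\begin{pmatrix}1/2&1/2\\0&1\end{pmatrix},\qquad \Gamma_1=\mathrm{diag}(2/5,\,1/10),\qquad \Gamma_2=\mathrm{diag}(3/5,\,9/10).$$

Replacement costs $49/30$ and leads to state 1. Let $\beta=1/2$. We show that *every finitely transient policy has $\sup\ell_\delta\ge1/30$.*

In the coordinate $z=(2\pi_2/\pi_1-1)/5$, the two updates are $z\mapsto z/2$ and $z\mapsto3z+1$. The interval $0<z\le4$ corresponds to $1/3<\pi_2\le21/23$.

Suppose that $\delta$ operates throughout this interval and has a positive cut. Let $b$ be the least one. Then $\delta$ operates on $(0,b)$. If $b>1$, Lemma 3 would make $(b-1)/3$ a smaller cut, so $b\le1$. Lemma 3 also shows that cuts are preserved by $z\mapsto2z$ on $(0,2]$ and by $z\mapsto(z-1)/3$ on $(1,4]$.

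The cuts in $(1,2]$ therefore form a nonempty finite set that is mapped into itself by $h(z)=2^k(z-1)/3$, where $k$ is chosen to put the value in $(1,2]$. Some cut $z$ is periodic under $h$. It is rational, because no iterate of $h$ has slope one. Both $(z-1)/3$ and $(2z-1)/3$ are cuts, and

$$\frac{2z-1}{3}-2\cdot\frac{z-1}{3}=\frac13.$$

Hence one of them has a reduced denominator divisible by $3$. Double it into $(1,2]$ and iterate $h$. Each step raises the power of $3$ in the denominator, so there are infinitely many cuts, a contradiction.

Thus a finitely transient policy either replaces somewhere in $0<z\le4$ or operates at every $z>0$. The cost of never replacing is $C_0(\pi)=\frac23\pi_1+2\pi_2$. It would satisfy the optimality equation if replacement cost $5/3$. Lowering that cost by $1/30$ gives $C_0-\frac1{15}\le C^*\le C_0$.

In the first case, the loss at the point of replacement is at least

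$$\frac{49}{30}+\frac12\Big(\frac23-\frac1{15}\Big)-\frac{130}{69}>\frac1{30}.$$

In the second case, $C(\cdot|\delta)=C_0$ on $z>0$. This tends to $2$ as $z\to\infty$, whereas $C^*\le\frac{49}{30}+\frac13=\frac{59}{30}$ everywhere.

## 4. Properties of Confining Sets

We shall obtain finitely transient policies by adding replacements on a set of small measure. This section shows how to choose that set.

Let $\mathcal Q$ be a finite family of nonnegative matrices. The *successors* of a belief $\pi$ are the points $[\pi Q]$ with $Q\in\mathcal Q$ and $\pi Q\ne0$. A *path* is a sequence of beliefs, each a successor of the preceding one.

**Definition 5.** A set $K\subset\Pi$ is *confining* for $\mathcal Q$ if the paths of distinct points in $K$ have bounded length.

Since $\mathcal Q$ is finite, it is equivalent to require a uniform bound on the number of points reachable from a point of $K$ by paths in $K$.

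We use the following theorem [7]. *Let a countable amenable group act by Borel automorphisms on a standard Borel space with a finite measure. Then, on an invariant Borel set of full measure, the orbit relation is the union of an increasing sequence of Borel equivalence relations with finite classes.* The theorem is usually stated for a quasi-invariant measure. The general case follows by taking a weighted sum of the translates of the measure. Solvable groups are amenable.

**Lemma 4.** Let $\mathcal Q$ be blockwise forgetful, let $\lambda$ be a finite Borel measure on $\Pi$, and let $\eta>0$. Then there is a confining Borel set $K$ with $\lambda(\Pi\setminus K)<\eta$.

**Proof:** A set that is confining for the products of $L$ members of $\mathcal Q$ is confining for $\mathcal Q$. Indeed, every point reachable within it is fewer than $L$ steps from a point reachable within it by these products. So we may assume $L=1$.

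Let there be $n$ blocks, and let $Z_k$ be the space of row vectors vanishing on the first $k$ blocks. Each $Q\in\mathcal Q$ preserves every $Z_k$ and acts on $Z_{k-1}/Z_k$ with rank at most one.

Let $\mathbb F$ be the countable field generated by the entries of the members of $\mathcal Q$. Let $E(\pi)$ be the smallest subspace of $\mathbb R^N$ that is defined over $\mathbb F$ and contains $\pi$. Put

$$s(\pi)=\sum_{k=1}^n\dim\frac{E(\pi)}{E(\pi)\cap Z_k},\qquad 1\le s(\pi)\le N^2.$$

Consider a successor $\pi'=[\pi Q]$, and write $E=E(\pi)$ and $E'=E(\pi')$. Images and preimages under $Q$ of subspaces defined over $\mathbb F$ are defined over $\mathbb F$, so $E'=EQ$. Hence $Q$ induces surjections

$$E/(E\cap Z_k)\longrightarrow E'/(E'\cap Z_k),$$

and $s(\pi')\le s(\pi)$.

If $s(\pi')=s(\pi)$, all these maps are bijections. Then $Q$ maps $E$ isomorphically onto $E'$ and each $E\cap Z_k$ onto $E'\cap Z_k$. The rank condition now forces

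$$\dim\frac{E\cap Z_{k-1}}{E\cap Z_k}\le1\qquad(k=1,\ldots,n),\tag{3}$$

and the same holds for $E'$.

For each subspace $E$ defined over $\mathbb F$ and satisfying (3), the distinct spaces $E\cap Z_k$ form a complete flag in $E$. Fix an injective linear map $E\to\mathbb R^N$, defined over $\mathbb F$, that sends each $u$-dimensional member of this flag onto the span of the last $u$ coordinate vectors. For the other subspaces use the inclusion.

Let $z(\pi)$ be the point of real projective space obtained from $\pi$ by the map attached to $E(\pi)$. The function $z$ is Borel, and it is injective on each of the countably many sets $\{\pi:E(\pi)=E\}$.

Let $G$ be the group of invertible upper triangular $N\times N$ matrices over $\mathbb F$. It is countable and solvable. If $s(\pi')=s(\pi)$, the isomorphism $Q:E\to E'$ is upper triangular in the chosen coordinates. Extending it by the identity on the remaining coordinates, we obtain

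$$s(\pi')=s(\pi)\quad\Longrightarrow\quad z(\pi')\in z(\pi)G.\tag{4}$$

Apply the quoted theorem to $G$ and the image of $\lambda$ under $z$. It gives an invariant set $X_0$ and relations $\sim_l$. Let $K$ consist of the $\pi$ with $z(\pi)\in X_0$ that satisfy the following conditions.

(a) Every successor $\pi'$ with $z(\pi')\in z(\pi)G$ satisfies $z(\pi')\sim_lz(\pi)$.

(b) The $\sim_l$-class of $z(\pi)$ has at most $m$ points, and $E(\pi)$ is among the first $m$ subspaces in a fixed enumeration.

Each belief has finitely many successors. Choosing first $l$ and then $m$ large therefore gives $\lambda(\Pi\setminus K)<\eta$.

A path of distinct points in $K$ splits into at most $N^2$ stretches on which $s$ is constant. By (4) and (a), $z$ maps each stretch into one $\sim_l$-class. By (b), the stretch has at most $m^2$ points. Hence $K$ is confining. ∎

**Lemma 5.** Let $K$ be a confining Borel set for any finite family $\mathcal Q$, let $\lambda$ be a finite Borel measure, and let $\eta>0$. Then there is a confining polyhedral set $W$ with $\lambda(K\setminus W)<\eta$.

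**Proof:** Suppose that $K$ contains no path of $k+1$ distinct points. Define a finite measure

$$\lambda'(X)=\sum_Q\lambda\{\pi:\pi Q\ne0,\ [\pi Q]\in X\},$$

where $Q$ runs over the products of at most $k$ members of $\mathcal Q$, including the identity. The polyhedral sets form an algebra that generates the Borel sets. So there is a polyhedral set $O$ with $\lambda'(O\,\triangle\,K)<\eta$.

Let $W$ consist of the $\pi\in O$ at which no path of $k+1$ distinct points of $O$ begins. Then $W$ is confining. If $\pi\in K$ and no point within $k$ steps of $\pi$ lies in $O\,\triangle\,K$, then $\pi\in W$. Hence $\lambda(K\setminus W)<\eta$.

Finally, membership in $W$ is a Boolean combination of finitely many conditions of the forms

$$\pi Q=0,\qquad[\pi Q]\in O,\qquad[\pi QQ']=[\pi Q].$$

The first two are polyhedral. The third says that $\pi Q$ is a left eigenvector of $Q'$ for one of its finitely many positive eigenvalues, so it is polyhedral too. ∎

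**Theorem 1.** Consider a maintenance model and a Borel probability measure $\mu$ on $\Pi$. Suppose that the matrices $Q^a_\theta$ of the operating actions form a blockwise forgetful family, or that $\mu$ is concentrated on a countable set. Then for every $\varepsilon>0$ there is a finitely transient policy $\delta$ with

$$\int\ell_\delta\,d\mu\le\varepsilon.$$

**Proof:** Let $\delta_0$ be a simple $(\varepsilon/2)$-optimal policy. Let $\mu_n$ be the law of the belief at time $n$ under $\delta_0$, starting from $\mu$, and put $\lambda=\sum_{n\ge0}\beta^n\mu_n$.

For the family of operating matrices there are confining Borel sets of nearly full $\lambda$-measure. Under the first hypothesis this is Lemma 4. Under the second, $\lambda$ is concentrated on a countable set, and finite sets suffice. By Lemma 5 there is a confining polyhedral set $W$ with $\lambda(\Pi\setminus W)$ as small as we please. Define the simple policy

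$$\delta(\pi)=\begin{cases}\delta_0(\pi),&\pi\in W,\\ r,&\pi\notin W.\end{cases}\tag{5}$$

The beliefs that can follow a replacement form a finite set $F_0$. Every belief reachable from $\pi$ under $\delta$ is $\pi$ itself, a point of $F_0$, or a successor of the end of a path in $W$ that starts in $F_0\cup\{\pi\}$. Their number is uniformly bounded. By Lemma 2, $\delta$ is finitely transient.

The two policies generate the same process until the first time $\tau$ at which they choose different actions. Put $\bar q=2\max_{a,i}|q_i^a|/(1-\beta)$. Then

$$\int\ell_\delta\,d\mu\le\frac\varepsilon2+\bar q\,\mathbb E[\beta^\tau]\le\frac\varepsilon2+\bar q\,\lambda\{\delta\ne\delta_0\}.\tag{6}$$

The last term can be made smaller than $\varepsilon/2$. ∎

The policy (5) may use cells of lower dimension. Under the following assumptions we can make the belief eventually avoid all cell boundaries.

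**Theorem 2.** In a maintenance model, suppose that each operating action has an upper triangular transition matrix with positive first row, and positive signal probabilities in all states. Suppose that replacement leads to state 1 and that $\mu\{\pi_1>0\}=1$. Then the policy in Theorem 1 can be chosen to satisfy Sondik's condition $D^k=\emptyset$ for some $k$.

**Proof:** The measure $\lambda$ is concentrated on $\{\pi_1>0\}$, so we may take $W$ inside this set. The operating successors of its points are strictly positive.

For strictly positive beliefs consider Hilbert's projective distance

$$d_H(x,y)=\log\max_i(x_i/y_i)-\log\min_i(x_i/y_i).$$

Its closed balls are polytopes. For an operating matrix $Q$, each ratio $(xQ)_j/(yQ)_j$ is a weighted mean of the ratios $x_i/y_i$, with positive weight on $i=1$. Hence every operating update strictly decreases the distance between distinct points. In particular, each nonempty composition of operating updates has at most one fixed point in $\{\pi_1>0\}$.

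Suppose that $W$ contains no path of $k+1$ distinct points. Let $F$ consist of the beliefs reachable under (5) from $e_1$ or from these fixed points, for compositions of length at most $k$. The set $F$ is finite and invariant, and its points other than $e_1$ are strictly positive. Every trajectory enters $F$ within $k+1$ steps, because it either undergoes a replacement or repeats a point of $W$.

Surround the points $y\in F\setminus\{e_1\}$ by disjoint closed $d_H$-balls $O_y$ of a common small radius. Then choose a polyhedral neighborhood $O_{e_1}=\{\pi_1\geq1-\rho\}$ disjoint from them. Change the policy to the constant $\delta(y)$ on each $O_y$. An update that takes $y$ to $y'$ now takes $O_y$ into the interior of $O_{y'}$ relative to $\Pi$. For an operating update this follows from the decrease of $d_H$, or from continuity if $y=e_1$ and $\rho$ is small. For replacement it is immediate.

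Under the new policy, every trajectory enters $\bigcup O_y$ within $k+1$ steps and afterwards stays in the interiors of these sets. Thus $D^{k+2}=\emptyset$. Taking the $O_y$ as cells, we have finitely many itineraries, so Lemma 2 applies. The policy has changed only on $\bigcup O_y\setminus F$, whose $\lambda$-measure tends to zero as the neighborhoods shrink. Estimate (6) completes the proof. ∎

**Remark 2.** The replacement action cannot be omitted. Take two actions, both with the dynamics of the operating action in the Example, with costs $\pi_1$ and $\pi_2$. The argument given there shows that every finitely transient policy is constant on $1/3<\pi_2<1$. The optimal action changes at $\pi_2=1/2$, so the mean loss under the uniform distribution is bounded away from zero.

## 5. Necessary and Sufficient Conditions

Two lemmas prepare the converse statements. Fix a word matrix $M=P\Delta_1\cdots P\Delta_m$ whose principal submatrix $R$ on the states $i,j$ is invertible. We use the edge coordinate $y$ of Section 3.

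An invertible nonnegative $2\times2$ matrix $g$ acts on the edge by

$$\langle g\rangle(y)=\log\frac{e^yg_{11}+g_{21}}{e^yg_{12}+g_{22}}.$$

This map has a nowhere vanishing derivative. Put $\varphi_t(y)=\langle R\rangle(y)+t$, and call a nonempty finite composition of the maps $\varphi_t$ *admissible*. Let $J=(-1,1)$. Write $|\cdot|$ for Lebesgue measure on $\mathbb R$ and $d\pi$ for the uniform distribution on $\Pi$.

**Lemma 6.** Let $\Phi$ be a nonempty finite family of admissible maps. There are a two-action maintenance model on $P$ and a constant $\kappa>0$ with the following property. For every finitely transient policy $\delta$, with cut set $B$, there is a Borel set $Y\subset J$ such that

(i) $\ell_\delta\ge\kappa$ on $J\setminus Y$, and $\int\ell_\delta\,d\pi\ge\kappa|J\setminus Y|$;

(ii) if $Y\ne\emptyset$, then $B\cap J\ne\emptyset$;

(iii) if $y\in Y\setminus B$ and $f\in\Phi$, then $f$ maps the component of $\mathbb R\setminus B$ containing $y$ into $\mathbb R\setminus B$.

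The discount factor and the distribution after replacement may be prescribed.

**Proof:** *The signals.* Let $I_t$ be the diagonal matrix with entry $e^t$ at $i$, entry $1$ at $j$, and zeros elsewhere. The operating action $o$ has the signal matrices

$$\sigma\Delta_1,\ \ldots,\ \sigma\Delta_{m-1},\qquad\sigma\Delta_mI_t\quad(t\in\mathcal T),$$

and one further signal carrying the remaining probability. The finite set $\mathcal T$ is specified below, and $\sigma>0$ is then taken small.

The first $m-1$ signals followed by signal $t$ form a word with matrix $\sigma^mMI_t$. This word acts on the edge as $\varphi_t$. It takes an interior belief $\pi$ to the edge point $u(\pi)+t$, where

$$u(\pi)=\log\frac{(\pi M)_i}{(\pi M)_j}.$$

By concatenation, each member of $\Phi$ is represented by a word. The beliefs along these words do not depend on $\sigma$ or on the other signals.

*The costs.* Fix a closed ball $\Pi_0$ in the interior of $\Pi$. Let $H$ be the compact set consisting of the beliefs along the words of $\Phi$ started in $[-1,1]$, together with the beliefs $[\pi P\Delta_1\cdots P\Delta_k]$ for $\pi\in\Pi_0$ and $0\le k<m$. Rows $i$ and $j$ of each initial factor of $M$ are linearly independent. Hence every point of $H$ has at least two positive coordinates, and we may choose $\eta>0$ with

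$$1-\pi_i\ge2\eta/(1-\beta)\quad\text{on }H.$$

Define the costs by $\pi q^o=0$ and $\pi q^r=1-\pi_i-\eta$. Whatever the information structure, $-\eta/(1-\beta)\le C^*\le0$. Therefore

$$d(\pi,r)\ge1-\pi_i-\frac\eta{1-\beta}\ge\eta\quad\text{on }H.\tag{7}$$

Let $c_*=\min C^*$. Replacement at $e_i$ shows that $c_*\le-\eta$, so $U_oC^*\ge\beta c_*>c_*$. Thus the minimum of $U_rC^*$ is $c_*$. Since $U_rC^*$ equals $1-\pi_i$ plus a constant, it equals $1-\pi_i+c_*$. Consequently

$$d(\pi,o)\ge(1-\beta)\eta-(1-\pi_i)\ge\frac{(1-\beta)\eta}2\tag{8}$$

on the set $\Pi_r=\{\pi:1-\pi_i\le(1-\beta)\eta/2\}$.

*The set $\mathcal T$.* First include the parameters occurring in $\Phi$. Next include numbers $t_0,\ldots,t_n$ such that consecutive members of the list

$$J,\ \varphi_{t_0}(J),\ \ldots,\ \varphi_{t_n}(J)\tag{9}$$

overlap and the last lies in $\Pi_r$.

Columns $i$ and $j$ of $M$ are linearly independent, so $u$ has no critical point in the interior of $\Pi$. Hence the image under $u$ of the uniform measure on $\Pi_0$ dominates a positive multiple of Lebesgue measure on some interval $J_0$. Finally, include finitely many $t$ such that the intervals $J_0+t$ cover $J$.

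*Verification.* Let $Y$ consist of the $y\in J$ such that $\delta$ operates at every step of the words of $\Phi$ and of $\varphi_{t_0},\ldots,\varphi_{t_n}$ started at $y$, and replaces at $\varphi_{t_n}(y)$. Assertion (iii) follows from Lemma 3.

If $y\in J\setminus Y$, a first violation of these requirements is reached in a bounded number of steps, with probability bounded below independently of $y$ and $\delta$. There (7) or (8) applies. By (1), $\ell_\delta(y)$ is at least a positive constant.

Now suppose that $\pi\in\Pi_0$ and $u(\pi)+t\in J\setminus Y$ for some $t\in\mathcal T$. Along the word of $\varphi_t$, the policy either replaces at a point of $H$ or arrives in $J\setminus Y$. Again $\ell_\delta(\pi)$ is at least a positive constant. The measure of these $\pi$ is at least a constant times $|J\setminus Y|$. This proves (i).

Finally, suppose that $y\in Y$ and that $J$ contains no cut. By Lemma 3, none of the intervals (9) contains a cut. Their union is an interval, so it lies in one cell. But $\delta$ operates at $y$ and replaces at $\varphi_{t_n}(y)$. This contradiction proves (ii). ∎

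In the next lemma it is essential that $c$ does not depend on $\alpha$.

**Lemma 7.** Suppose that $R$ has positive entries. There is $c\in(0,1]$ such that, for every $\alpha\in(0,1)$, some finite family $\Phi$ of admissible maps satisfies the following.

(i) $|f'|\ge c$ on $[-2,2]$ for all $f\in\Phi$.

(ii) If $A,A'\subset J$ are Borel sets of measure at least $\alpha$, then $f(A')\cap A\ne\emptyset$ for some $f\in\Phi$.

**Proof:** For a positive $2\times2$ matrix put $\chi(g)=g_{11}g_{22}/(g_{12}g_{21})$. Two positive matrices with the same value of $\chi$ differ by positive diagonal factors on the left and right. Such factors act on the edge as translations.

The matrix $R\,\mathrm{diag}(e^t,1)\,R$ is positive and has positive determinant, so its value of $\chi$ exceeds one. As $t\to-\infty$, it tends to a positive matrix of rank one, and $\chi\to1$. These matrices therefore realize every value of $\chi$ in some interval $(1,\chi_0)$.

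Let $\Omega$ be the nonempty open set of positive $g\in SL_2(\mathbb R)$ with $\chi(g)<\chi_0$. For $g\in\Omega$ and real $v,v'$, the map

$$f(y)=\langle g\rangle(\varphi_0(y)+v)+v'\tag{10}$$

has the form $\varphi_{t_3}\circ\varphi_{t_2}\circ\varphi_{t_1}$, so it is admissible.

Take the compact set $\Omega_0\subset\Omega$ and the intervals $J_1,J_2$ given by the Appendix. Fix finitely many $v$ such that the intervals $J_1-v$ cover $\varphi_0(J)$, and finitely many $v'$ such that the intervals $J_2+v'$ cover $J$. By compactness, one constant $c$ gives (i) for all maps (10) with these $v,v'$ and $g\in\Omega_0$.

If $|A|,|A'|\ge\alpha$, then for some $v,v'$ the sets

$$(\varphi_0(A')+v)\cap J_1\qquad\text{and}\qquad(A-v')\cap J_2$$

have measure at least a number $\alpha'>0$ that does not depend on $A$ or $A'$. Let $g$ range over the finite set given by the Appendix for $\alpha'$. The resulting maps (10) satisfy (ii). ∎

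**Theorem 3.** For a stochastic matrix $P$, the following are equivalent.

(i) $P$ is blockwise forgetful.

(ii) In every maintenance model on $P$, and for every Borel probability measure $\mu$ on $\Pi$, the infimum of $\int\ell_\delta\,d\mu$ over finitely transient policies is zero.

(iii) This infimum is zero in every two-action maintenance model on $P$ when $\mu$ is uniform.

**Proof of [(i) → (ii) → (iii)]:** The first implication follows from Theorem 1, and the second is immediate.

**Proof of [(iii) → (i)]:** Suppose that (i) fails. By Lemma 1 we may take $R$ positive. Apply Lemma 7 with $\alpha=c/3$, and take the model of Lemma 6 for the resulting family $\Phi$. We show that every finitely transient policy has $|J\setminus Y|\ge1/2$, and hence mean loss at least $\kappa/2$.

Suppose that $|J\setminus Y|<1/2$. Then $B\cap J$ is nonempty. Choose $\rho>0$ such that

$$A=\{y\in J:\mathrm{dist}(y,B\cap J)\le\rho\}$$

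has measure $\alpha$. Since $|A|\ge\min(\rho,1)$, we have $\rho\le\alpha$.

As a function of $\rho$, the measure of $A$ is a sum of terms $\min(2\rho,l)$ and $\min(\rho,l)$, where $l$ runs over the lengths of the components of $J\setminus B$. It is therefore concave and vanishes at zero. So replacing $\rho$ by $\rho/c$ gives a set of measure at most $\alpha/c$. Cuts outside $J$ add at most $2\rho/c$, and we obtain

$$\big|\{y\in J:\mathrm{dist}(y,B)\le\rho/c\}\big|\le3\alpha/c=1.$$

Since $|J|=2$, the set

$$A'=\{y\in Y:\mathrm{dist}(y,B)>\rho/c\}$$

has measure greater than $1/2$, which exceeds $\alpha$.

Let $y\in A'$ and $f\in\Phi$. The interval $[y-\rho/c,\,y+\rho/c]$ lies in $[-2,2]$ and contains no cut. By Lemma 6 (iii), its image under $f$ contains no cut. By Lemma 7 (i), that image contains $[f(y)-\rho,\,f(y)+\rho]$. Hence $f(y)\notin A$. This holds for all $y\in A'$ and $f\in\Phi$, contradicting Lemma 7 (ii). ∎

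**Theorem 4.** For a stochastic matrix $P$, the following are equivalent.

(i) $P$ is forgetful.

(ii) Every maintenance model on $P$ has an $\varepsilon$-optimal finitely transient policy for every $\varepsilon>0$.

If (i) fails, then (ii) already fails in a two-action model.

**Proof of [(i) → (ii)]:** Every product of $L$ matrices $Q^a_\theta$, with or without replacements, has rank at most one. After $L$ or more steps the belief therefore lies in a fixed finite set. By Lemma 2, every simple policy is finitely transient, and $\varepsilon$-optimal simple policies exist.

**Proof of [(ii) → (i)]:** Suppose that $P$ is not forgetful, and take $R$ from Lemma 1 (i). Since $R$ is nonnegative and invertible, $R^2$ has positive diagonal entries. Put

$$\psi_t=\varphi_t\circ\varphi_0=\langle R^2\rangle+t,$$

and let $\mathbb F$ be the field generated by the entries of $R$.

Choose disjoint finite sets $\mathcal T_1,\mathcal T_2$ such that, for each $k$, the open intervals $\psi_t(J)$ with $t\in\mathcal T_k$ cover $[-1,1]$. After a small perturbation, the numbers $e^t$, $t\in\mathcal T_1\cup\mathcal T_2$, are algebraically independent over $\mathbb F$. Apply Lemma 6 to all these maps $\psi_t$.

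Suppose that a finitely transient policy has $\sup\ell_\delta<\kappa$. Then $Y=J$ and $B\cap J\ne\emptyset$. By Lemma 6 (iii), for each $k$ every $b\in B\cap J$ can be written as

$$b=\psi_t(b'),\qquad b'\in B\cap J,\quad t\in\mathcal T_k.\tag{11}$$

Fix $k$ and iterate (11) from $b$. Since $B$ is finite, we reach a fixed point of a nonempty composition of maps $\psi_t$ with $t\in\mathcal T_k$.

The matrix of this composition is not scalar. If $R^2$ is not diagonal, the matrix has a positive off-diagonal entry. If $R^2$ is diagonal, the ratio of the two diagonal entries is a nonzero element of $\mathbb F$ times a nonconstant monomial in the $e^t$. The exponential of the fixed point thus satisfies a nontrivial equation of degree at most two over $\mathbb F_k=\mathbb F(e^t:t\in\mathcal T_k)$. Following the maps forward, we find that $e^b$ is algebraic over $\mathbb F_k$.

This holds for both $k=1$ and $k=2$. By algebraic independence, $e^b$ is algebraic over $\mathbb F$ for every $b\in B\cap J$. But (11) then makes $e^t=e^b/e^{\psi_0(b')}$ algebraic over $\mathbb F$, a contradiction. ∎

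**Corollary.** Let $P$ be invertible, with $N\ge2$. Then the conditions of Theorem 4 fail. The conditions of Theorem 3 hold if and only if no state has two successors in its own communicating class.

This follows from Lemma 1 (iii) and the fact that every power of $P$ has rank $N$.

**Remark 3.** Consider a two-state machine with failure probability $p\in(0,1)$ and spontaneous recovery probability $p'$. If $p'=0$, finitely transient policies are nearly optimal in the mean in every maintenance model. If $0<p'<1-p$, they are not so in some two-action model. In the latter case we may take $M=P$, and then all signal probabilities of the operating action in Lemma 6 are positive.

**Remark 4.** The lower bounds use convexity of the cells only to make the cut set finite. They remain valid for finite Borel partitions satisfying (2) whose cells meet each edge in finitely many intervals. In particular, semialgebraic cells would not help.

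**Remark 5.** Theorems 3 and 4 classify transition matrices, with the information structure left free. They do not decide the question for each individual information structure. We have not estimated the number of signals needed in Theorem 3 or the number of cells in Theorem 1.

## Appendix

Let $X=SL_2(\mathbb R)/SL_2(\mathbb Z)$, with its invariant probability measure $\omega$. For a prime $p$, the integer matrices of determinant $p$ form $p+1$ cosets $\gamma\,SL_2(\mathbb Z)$. The Hecke operator is

$$(\mathsf T_pf)(h)=\frac1{p+1}\sum_\gamma f\big(h\gamma/\sqrt p\big),$$

where the sum runs over representatives of these cosets. We use the following result ([5], Section 1; see also [6]). *There are numbers $\epsilon_p$, tending to zero as $p\to\infty$, such that*

$$\Big\|\mathsf T_pf-\int f\,d\omega\Big\|_2\le\epsilon_p\|f\|_2\qquad\text{for all }f\in L^2(X,\omega).\tag{12}$$

The usual formulation has $SL_2(\mathbb Z)$ on the left, and transposition gives the one above.

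**Lemma.** Let $\Omega$ be a nonempty open set of positive matrices in $SL_2(\mathbb R)$. There are a compact set $\Omega_0\subset\Omega$ and nonempty open intervals $J_1,J_2$ with the following property. For every $\alpha>0$ there is a finite set $F\subset\Omega_0$ such that, whenever $A_1\subset J_1$ and $A_2\subset J_2$ are Borel sets of measure at least $\alpha$,

$$\langle g\rangle(A_1)\cap A_2\ne\emptyset\quad\text{for some }g\in F.$$

**Proof:** For $h\in SL_2(\mathbb R)$ with positive first row, put $\xi(h)=\log(h_{11}/h_{12})$. This function is a submersion, and

$$\xi(hg)=\langle g\rangle(\xi(h))\quad\text{for positive }g.\tag{13}$$

Choose $h_1$ with positive first row and $g_0\in\Omega$, and put $h_2=h_1g_0$. Around each $h_k$ take a relatively compact coordinate box $O_k$ whose first coordinate is $\xi$. Make the boxes so small that each injects into $X$ and the closure $\Omega_0$ of $O_1^{-1}O_2$ lies in $\Omega$. Put $J_k=\xi(O_k)$.

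Let $\hat A_k$ be the image in $X$ of $O_k\cap\xi^{-1}(A_k)$. Haar measure has a smooth positive density in these coordinates. Hence there is a constant $c_0>0$, depending only on the boxes, with $\omega(\hat A_k)\ge c_0|A_k|$.

Choose $p$ with $\epsilon_p<(c_0\alpha)^2$. Let $F$ consist of the matrices $\gamma/\sqrt p$ in $\Omega_0$ for which $\gamma$ is integral with determinant $p$. This set is finite, since $\Omega_0$ is compact. By (12),

$$\int_{\hat A_1}\mathsf T_p1_{\hat A_2}\,d\omega\ge\omega(\hat A_1)\,\omega(\hat A_2)-\epsilon_p>0.$$

So there are $h\in O_1\cap\xi^{-1}(A_1)$ and an integer matrix $\gamma$ of determinant $p$ such that $h\gamma/\sqrt p\in O_2\cap\xi^{-1}(A_2)$. Then $g=\gamma/\sqrt p$ belongs to $F$, and by (13) it takes the point $\xi(h)$ of $A_1$ into $A_2$. ∎
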